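# Testing the Undetectable Part of Faithfulness: A Triple-Logarithmic Bound on the Number of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Spirtes (2008) showed that, given the Causal Markov and Minimality Conditions, every observationally undetectable failure of Faithfulness is a failure of Triangle-Faithfulness. We determine how many experiments it takes to test this remainder. We assume n variables, no latent confounders, and positive distributions that are known exactly. Tests are deterministic and adaptive, and an experiment may manipulate any set of variables.

No fixed number of experiments is enough. We construct graphs on which ruling out a single hidden arrow takes at least ⌊log log log n⌋ experiments. This is tight up to an additive constant. Against a single hidden arrow, ⌈log log log n⌉ + 8 experiments always suffice, and they suffice against all failures when the observed pattern has no unshielded collider. Against at most c hidden arrows, for 1 ≤ c ≤ n, the worst-case number is Θ(log c + log log log n).

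## 1. Introduction

Methods for inferring causal structure from passive observation rest on assumptions that link causation to probability. The Causal Markov Condition (CMC) says that the independencies entailed by the causal graph hold. The Causal Faithfulness Condition (CFC) says that no others do. Since the CFC is the more contested of the two, it matters how much of it can be checked.

Zhang and Spirtes (2008) drew the relevant distinction. A failure of the CFC is *detectable* if the observed distribution is faithful to no directed acyclic graph (DAG), and *undetectable* if it is faithful to a wrong one. They proved that, under the CMC and Minimality, an undetectable failure must violate Triangle-Faithfulness, a condition on triples of mutually adjacent variables. Later procedures keep that condition as an assumption (Spirtes and Zhang 2014). Observation cannot remove it. Their framework also says what happens under manipulation, however, so we can ask how much experimenting would remove it.

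The literature on experiments mostly treats other tasks. Assuming the CFC, about log n experiments are necessary in the worst case and sufficient to identify the graph deterministically (Eberhardt et al. 2005, Hauser and Bühlmann 2014, Shanmugam et al. 2015). A randomized design needs O(log log n) in expectation (Hu et al. 2014). Choo et al. (2022) verify one proposed DAG within a known equivalence class, and Zhang et al. (2024) test a proposed class by independence queries. Both assume the CFC. Methods that tolerate cancellation recover the whole graph, with O(log n) experiments in linear models (Hyttinen et al. 2013), or with O(n²) under an interventional form of faithfulness (Mazaheri et al. 2026).

Here the task is to decide whether the CFC holds, which need not involve finding the graph. We know of no earlier determination of its cost. We show that even one hidden arrow can outlast any fixed number of experiments. Yet the number needed to rule it out grows only as log log log n, against log n for identification. All logarithms are to base 2.

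Section 2 describes the setting. Section 3 constructs the hard examples, and Section 4 gives a test that matches them. Section 5 treats larger failures, and shows what changes for non-adaptive or randomized tests. Section 6 concludes. Graph terminology, the test itself and the longer proofs are in the appendices.

## 2. Undetectable Failures and Experiments

### 2.1 Candidates

Let V be a set of n variables with observational distribution P. Throughout, P is either strictly positive on a finite product space or a nondegenerate Gaussian. In the second case, read densities for probabilities and integrals for sums.

Call a DAG a *candidate* if P is Markov to it and to none of its proper subgraphs. The CMC and Minimality say that the true graph G is a candidate. Each ordering π of V agrees with exactly one candidate G_π (Pearl 1988). In it, a predecessor u of v is a parent of v if and only if u and v are dependent given the other predecessors of v.

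If P is faithful to no DAG, the CFC is refuted without any experiment. So suppose that P is faithful to a DAG H, and write [H] for its Markov equivalence class. Every DAG has such distributions, both Gaussian and discrete (Meek 1995).

The CFC now holds exactly when G ∈ [H]. By the theorem of Zhang and Spirtes, this is also exactly when G satisfies Triangle-Faithfulness. Every candidate has all the adjacencies of H. An arrow of G is *hidden* if its ends are not adjacent in H.

For example, let X = ε₁, Y = X + ε₂ and Z = Y + ε₃, with independent standard normal errors. The distribution is faithful to the chain X → Y → Z. It is also generated by

X = ε₁, Z = X + δ₁, Y = (X + Z)/2 + δ₂,

with independent centered normal errors δ₁ and δ₂ of variances 2 and 1/2. If the second model is true, the CFC fails undetectably, and X → Z is hidden.

### 2.2 Experiments

An *experiment* is a set S ⊆ V. Its *outcome* is the distribution of V∖S under every setting of S. By the manipulation principle, this is the function

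$$\prod_{v\notin S} P(v\mid \mathrm{PA}_G(v)).$$

If G = G_π, we may replace the parents of v in this formula by all its predecessors in π. An experiment *cuts* a pair of variables if it contains exactly one of them. We often regard it as a coloring of V in two colors.

> **Test of Faithfulness**: A procedure that is given P, chooses each experiment in the light of earlier outcomes, and then says whether the CFC holds. It is *correct against c hidden arrows* if its answer is right whenever the true graph is a candidate with at most c hidden arrows.

We allow c = ∞. Tests are deterministic unless we say otherwise.

**Lemma 1**:
(a) If some variables are consecutive in an ordering and S cuts no pair of them, then permuting them does not change the outcome of S.
(b) If two candidates give the same outcome for S, they give the same direction to every adjacency of H that S cuts.

Proof: In Appendix C.

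In the example, the orderings (X, Y, Z) and (X, Z, Y) give the two models. They are told apart exactly by the experiments that cut Y from Z. The difficulty in larger graphs is that the tester does not know which member of [H] to compare with the truth.

## 3. A Failure That Survives Many Experiments

Call H *decomposable* if it has no unshielded collider. Its adjacency graph Γ is then chordal, and the members of [H] are the graphs G_π with π a perfect ordering of Γ.

An adversary who answers the experiments can use Lemma 1(a) to postpone ordering a set of variables that has not been cut. The following sets are suitable.

> **Block**: A nonempty set B is a block of a chordal graph Γ, with *base* Q, if
> 1. Q is a clique disjoint from B, and every member of Q is adjacent to every member of B; and
> 2. every path between two non-adjacent members of B has an interior vertex in B ∪ Q.

The base may be empty. The second clause is a form of the convexity studied by Farber and Jamison (1986).

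**Lemma 2**: Let B be a block of Γ with base Q. There is an ordering R of the remaining vertices such that (Q, β, R) is a perfect ordering of Γ for every perfect ordering β of Γ[B].

Proof: In Appendix C.

We need graphs in which every experiment leaves a large block uncut. Define U(d) on the vertices of a rooted tree with d levels. Each vertex v has a *context* C(v), which is a set of its proper ancestors in the tree.

- The root has empty context.
- A vertex v above the last level has one child for each label (A, i), where A ⊆ C(v) and i ∈ {1, 2}. That child has context A ∪ {v}.
- The edges of U(d) join each vertex to the members of its context.

By induction every context is a clique. So listing the vertices by level gives a perfect ordering, and U(d) is chordal. The graph U(2) is a path on three vertices. A vertex at level j has at most 2^j children, so U(d) has at most $2^{d^2}$ vertices.

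**Lemma 3**: Every coloring of U(d²) in two colors has a monochromatic block that induces a copy of U(d).

Proof: In Appendix C.

The proof adapts the substitution argument familiar from vertex Ramsey theory. The extra requirement here is that the copy be a block.

**Theorem 1**: For every n ≥ 16 there is a decomposable DAG H on n variables with the following property. For every P faithful to H, every test that is correct against one hidden arrow needs at least ⌊log log log n⌋ experiments in the worst case.

Proof: Put r = ⌊log log log n⌋ − 1 and $d=2^{2^r}$. Then $2^{d^2}\le n$. Let Γ be U(d) with isolated vertices added to make n, and obtain H by orienting Γ along a perfect ordering.

The adversary maintains a partition of V into a list Π, a set B and a list Σ. After j experiments, for 0 ≤ j ≤ r, the following hold.

1. Γ[B] is a copy of $U(2^{2^{r-j}})$, and each member of Π is adjacent to all of B.
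2. (Π, β, Σ) is perfect whenever β is a perfect ordering of Γ[B].
3. For every ordering β of B, perfect or not, (Π, β, Σ) yields all the outcomes announced so far.

Initially Π is empty, B is the vertex set of U(d), and Σ lists the isolated vertices.

Given the next experiment, Lemma 3 supplies an uncut block B′ of Γ[B] of the required form. Let Q be its base, and take R from Lemma 2. Replace Π by (Π, Q), B by B′, and Σ by (R, Σ). By Lemma 1(a), all orderings of B′ give the same outcome, which the adversary announces. The three properties persist.

After r experiments, Γ[B] is a path u — w — v. Both

π₀ = (Π, u, w, v, Σ) and π₁ = (Π, u, v, w, Σ)

yield every announced outcome. The ordering π₀ is perfect, so its candidate is in [H].

The candidate of π₁ differs from it only in the arrows into v and w. These come from Π ∪ {u, v}, so only u → v can be hidden. That arrow is present, because the path through w makes u and v dependent given Π.

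Thus the outcomes fit both a faithful truth and a truth with exactly one hidden arrow. A test that stops within r experiments is wrong about one of them. Q.E.D.

## 4. A Matching Test

One might expect a cleverer construction to force many more experiments. We now show that it could gain only an additive constant.

Say that a member of [H] *matches* if it yields all the outcomes seen so far. If none matches, the CFC fails. Otherwise, by Lemma 1(b), all matching members agree on the cut edges.

Consider all members of [H] that have these directions on the cut edges. The *current pattern* E has the adjacencies of H, with an arrow where those members all agree and an undirected edge elsewhere. Its *components* are the connected components of its undirected part. No component has been cut.

**Lemma 4** (Hauser and Bühlmann 2012): The components can be ordered so that every arrow of E leads from an earlier component to a later one. Each component induces a chordal graph, and its vertices have the same parents in E. The members represented by E are exactly the DAGs obtained by orienting each component along a perfect ordering.

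Blocks, which served the adversary, also describe everything that further experiments can leave unoriented.

**Lemma 5**: Suppose that more experiments are performed and some member still matches. Then each new component is a block of the graph induced by the old component containing it.

Proof: In Appendix C.

Our first aim is to make every component a clique. We measure progress by the *height* ht(Γ), the least number of levels in a rooted clique tree of Γ (see Appendix A). The next lemma is the main step.

**Lemma 6**: Let Γ be a connected chordal graph on at most n vertices.
(a) Γ has a coloring in three colors in which every monochromatic block has height at most 2 log n + 3.
(b) If ht(Γ) ≤ d, then Γ has a coloring in two colors in which every monochromatic block has height at most 2√d + 4.

Proof: In Appendix C.

Two experiments therefore bring the height down to O(log n), and each further experiment roughly takes its square root. This accounts for the three logarithms.

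The restriction to blocks is essential. A coloring in which *every* connected monochromatic set is a clique can require Ω(log n) colors on chordal graphs (Broersma et al. 2002). Encoding such a coloring would take about log log n experiments.

Once the components are cliques, one last batch of experiments checks the arrows between them. Let h be the largest number of pairwise non-adjacent parents of a variable in H, or 1 if H has no arrows. This number is the same throughout [H], and it is 1 when H is decomposable.

**Theorem 2**: Let P be faithful to a DAG H on n ≥ 16 variables, let 1 ≤ c ≤ ∞, and put q = min(c + 1, h). There is a test that is correct against c hidden arrows and uses at most

⌈log log log n⌉ + 6 + ⌈log(q + 1)⌉

experiments.

Proof: In Appendix B.

So ⌈log log log n⌉ + 8 experiments suffice against one hidden arrow, whatever the pattern. For a decomposable pattern, ⌈log log log n⌉ + 7 suffice against all failures. Theorem 1 shows that both bounds are optimal in the worst case, up to the additive constant.

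## 5. Larger Failures and Other Kinds of Test

Let T(n, c) be the least number of experiments that suffices, for every P on n variables, for a test correct against c hidden arrows.

**Theorem 3**: Uniformly for n ≥ 16 and 1 ≤ c ≤ n,

T(n, c) = Θ(log c + log log log n).

Moreover, T(n, ∞) = Θ(log n).

Proof: In Appendix C.

These results concern adaptive tests that never err. Both qualifications matter, as the first two parts of the next theorem show. The third part shows that randomization without error still cannot make the cost bounded.

**Theorem 4**:
(a) For n ≥ 4 there is a decomposable pattern on which any test that fixes its experiments in advance, and is correct against one hidden arrow, needs at least log ⌊n/2⌋ experiments.
(b) There is a test using r random experiments that never rejects a faithful truth, and misses any given failure with probability at most $2^{1-r}$.
(c) A randomized adaptive test with zero probability of error against one hidden arrow needs Ω(log log log log n) experiments in expectation, for some decomposable pattern and some faithful truth.

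Proof: In Appendix C.

## 6. Conclusion

Triangle-Faithfulness is what remains to be assumed in the theorem of Zhang and Spirtes. It cannot be verified with certainty by any fixed number of experiments, even if at most one arrow is hidden. In that case, and for all decomposable patterns, the worst-case deterministic cost is log log log n + O(1).

We have counted experiments only. The lower bounds persist if experiments are limited in size or reveal less. The upper bound uses large simultaneous manipulations and exact distributions, and says nothing about sample size or latent confounders. For randomized tests with zero error, our bounds leave a gap between four logarithms and three.

## Appendix A: Graph Terminology

An *unshielded triple* is a path on three vertices whose ends are not adjacent. It is an *unshielded collider* if both its arrows point to the middle vertex. Two DAGs are Markov equivalent exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl 1990).

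For an undirected graph Γ, we write Γ[B] for the subgraph induced by B. An ordering is *perfect* if the earlier neighbors of each vertex form a clique. A graph is *chordal* if it has a perfect ordering. A vertex is *simplicial* if all its neighbors form a clique. A chordal graph that is not complete has two non-adjacent simplicial vertices (Dirac 1961).

A *clique tree* of Γ is a rooted tree whose nodes x carry cliques K_x of Γ, called *bags*, subject to two conditions. Every vertex and every edge of Γ lies in some bag, and the bags containing any given vertex form a subtree. Bags need not be maximal. Every chordal graph has a clique tree. The height of a block B is ht(Γ[B]).

We draw the root at the top. A vertex is *born* at the highest node whose bag contains it. For a node x with parent p, put Sep(x) = K_x ∩ K_p.

## Appendix B: The Test

A coloring in m colors is *performed* by numbering the colors in binary and running one experiment for each of the ⌈log m⌉ digits. This cuts every pair of differently colored variables. Colorings of different components are performed simultaneously.

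Call an arrow w → v of E *critical* if

- there is no b with w → b → v in E, and
- at most c other parents of v in E are non-adjacent to w.

The first clause is related to the "most immediate child" of Mazaheri et al. (2026).

After each coloring below, answer "the CFC fails" if no member of [H] matches. Otherwise update E.

**[T1]** Perform the coloring of Lemma 6(a) on every component.

**[T2]** Repeat k = ⌈log log log n⌉ times: perform the coloring of Lemma 6(b) on every component.

**[T3]** Take a clique tree of least height for each component. Color each vertex by the level at which it is born, and perform this coloring.

**[T4]** Give each component a single color, using at most q + 1 colors, so that the ends of every critical arrow differ. Perform this coloring.

**[T5]** If some member still matches, answer "the CFC holds".

**Proof of Theorem 2.**

*The number of experiments.* Step [T1] uses two. By Lemmas 5 and 6(a), all components then have height at most $2\log n+3\le 8\cdot 2^{2^k}$.

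For y ≥ 4 we have 2√(8y) + 4 ≤ 8√y. So after the k experiments of [T2], all heights are at most 16, and [T3] uses at most four experiments.

Adjacent vertices share a bag, so if they are born at the same level they are born at the same node. Hence after [T3] every component is a clique. From now on, E denotes the pattern at this stage.

To see that [T4] is possible, fix a component and a vertex v in it. From each component that sends a critical arrow into this one, choose the tail of one such arrow. By Lemma 4, each chosen tail has a critical arrow into v.

The chosen tails are pairwise non-adjacent, since an arrow w → w′ between two of them would give w → w′ → v. So there are at most h of them. By the second clause of criticality, there are also at most c + 1. Greedy coloring in the order of Lemma 4 therefore needs at most q + 1 colors. This gives the stated total.

*Correctness.* If the true graph G is in [H], it always matches, and the answer is right.

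Conversely, suppose that G has at most c hidden arrows and some member matches at the end. That member contains the arrows of E, and every critical arrow has been cut. By Lemma 1(b), G contains every critical arrow.

Write G = G_σ. Obtain H₀ from E by orienting each component along σ. The components are cliques, so H₀ ∈ [H] by Lemma 4. If σ agrees with H₀, then G = H₀ and we are done.

Otherwise some vertex has an H₀-ancestor that follows it in σ. Choose such a vertex v with no proper H₀-ancestor of the same kind. Let w be the ancestor of v that comes last in σ.

No directed path from w to v in H₀ has an interior vertex. Such a vertex would precede its own ancestor w, contrary to the choice of v. So w → v is an arrow of H₀. It disagrees with σ, so it is an arrow of E, and it satisfies the first clause of criticality.

Let b be another parent of v in E, not adjacent to w. Both b and v precede w in σ. So b → v ← w is active in H₀ given the predecessors of w other than b. Since P is faithful to H₀, the graph G_σ contains b → w, and this arrow is hidden. There are thus at most c such parents b.

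It follows that w → v is critical and belongs to G. This is impossible, since v precedes w in σ. Q.E.D.

## Appendix C: Remaining Proofs

**Proof of Lemma 1.** (a) Let B be the consecutive variables and Π the variables before them. The factors of the members of B multiply to P(B | Π), whatever their order. The outcome contains all of these factors or none, and the other factors do not change.

(b) Call S and V∖S the two *sides*. For a side A and an ordering σ, put

$$F_A^\sigma=\prod_{a\in A}P(a\mid \text{the predecessors of } a \text{ in } \sigma).$$

The two products multiply to P. So if orderings π and σ give the same outcome, both of their products agree.

We claim that σ can then be turned into π by swapping neighbors that either lie on the same side or are independent given the variables before them. Each such swap preserves both products.

Let z be last in π, and let A be the side not containing z. Then $F_A^\sigma=F_A^\pi$ does not depend on z. Suppose that y immediately follows z in σ. If y is on the same side as z, swap them.

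If y ∈ A, sum $F_A^\sigma$ over the members of A after y, starting with the last. This leaves the product of the factors of A up to and including y. Summing also over y removes the factor of y. Neither result depends on z, so neither does their ratio, which is the factor of y. Thus y and z are independent given the variables before them, and we may swap them.

In this way z reaches the end. Cancel its factor, which is now the same in both orderings, and apply induction to the marginal distribution of V∖{z}. This proves the claim.

Variables adjacent in H are dependent given every set, by faithfulness. So a cut pair of them is never swapped. Q.E.D.

**Proof of Lemma 2.** Put W = B ∪ Q, and use induction on the number of vertices outside W. If there are none, (Q, β) is perfect by the first clause in the definition of a block.

Otherwise let D be a connected component of Γ − W, and let N be the set of its neighbors in W. Two non-adjacent members of N would both lie in B and would be joined through D, against the second clause. So N is a clique.

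The graph Γ[D ∪ N] is complete or has two non-adjacent simplicial vertices. In either case it has a simplicial vertex in D, and that vertex is simplicial in Γ. Put it last, delete it, and apply the induction hypothesis. Q.E.D.

**Proof of Lemma 3.** Write Tree(z) for z together with its descendants in the defining tree. Contexts of members of Tree(z) lie in Tree(z) ∪ C(z), and no other context meets Tree(z). Therefore:

(∗) Every edge leaving Tree(z) ends in C(z).

*A way to embed U(d).* Fix a vertex z₀ of U(d²), and put Q = C(z₀). Suppose that a rule assigns to vertices z a vertex ρ(z) ∈ Tree(z) with C(ρ(z)) ⊇ C(z). For u in U(d), define z(u) and φ(u) from the top down, assuming that enough levels are available:

- z(root) = z₀;
- φ(u) = ρ(z(u));
- if u is the child of w with label (A, i), then z(u) is the child of φ(w) with label (Q ∪ φ(A), i).

By induction these labels exist, and

C(z(u)) = Q ∪ φ(C(u)) ⊆ C(φ(u)).

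Different children of w are sent below different children of φ(w). So φ is injective, and φ(v) ∈ Tree(z(u)) exactly when v ∈ Tree(u). The image B is disjoint from the clique Q, and each of its members is adjacent to all of Q.

Take distinct u and v, named so that v ∉ Tree(u). If v ∈ C(u), then φ(v) ∈ C(φ(u)), so both pairs are adjacent.

Otherwise u and v are non-adjacent, and φ(v) lies outside Tree(z(u)) ∪ C(z(u)). By (∗), every path from φ(u) to φ(v) has an interior vertex in C(z(u)), which is contained in B ∪ Q. Hence B is a block with base Q, and it induces a copy of U(d).

*Choosing the embedding.* Call the colors red and blue. For z at level at most d² − d + 1, let B_z be the block obtained with z₀ = z and ρ the identity. Its members lie in Tree(z), at most d − 1 levels below z, and their contexts contain C(z). If some B_z is entirely blue, we are done.

Otherwise let ρ(z) be a red member of B_z, and start at the root of U(d²). For u at level j, induction shows that z(u) is at level at most (j − 1)d + 1 and φ(u) is at level at most jd. So the embedding is defined on all of U(d), and its image is red. Q.E.D.

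**Proof of Lemma 5.** The members represented by the new pattern are among those represented by the old one. So each new component B lies in an old component. Let Γ be the graph induced by that old component, and let Q be the set of parents of B, in the new pattern, that lie in Γ.

By Lemma 4, each member of Q is a parent of all of B. Take a matching member H₁. Its restriction to Γ has no unshielded collider, so Q is a clique.

Suppose that a path in Γ joins non-adjacent u, v ∈ B and has no interior vertex in B ∪ Q. A shortest such path has no chord. All H₁-parents of u and v in Γ lie in B ∪ Q, so both end arrows point into the interior of the path. The path therefore contains an unshielded collider, a contradiction. Q.E.D.

**Preparation for Lemma 6.** Among the clique trees of Γ of least height, choose one with fewest nodes and, subject to that, with the least sum of levels.

No bag is contained in a neighboring bag, or we could contract the edge between them. So some vertex is born at every node, and there are at most n nodes.

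Also, if x has parent p, then Sep(x) contains a vertex born at p. When p is the root, this holds because Γ is connected. For any other p, failure would give Sep(x) ⊆ Sep(p). We could then attach x to the parent of p and lower the sum of levels.

Fix a block B with base Q. Call a non-root node x *clean* if

Q ⊆ Sep(x) ⊆ B ∪ Q.

**Lemma 7**:
(a) If each downward path from the root has at most m + 1 clean nodes, then B has height at most m + 2.
(b) Let x₀, …, x_m be the clean nodes on such a path, from the top down. For i ≥ 1, let p_i be the parent of x_i, and choose b_i ∈ Sep(x_i) born at p_i. Then b_i ∈ B. If i < m, then b_i lies in every bag from p_i to p_{i+1}.

Proof: Put W = B ∪ Q. Delete the edge above each clean node, breaking the tree into *pieces*. We first show that the members of W occurring in one piece form a clique.

Let u, v ∈ W be non-adjacent, so that both lie in B. The set W∖{u, v} separates them. Let M be a minimal subset that does so. It contains Q, whose members are common neighbors of u and v. Let D_u and D_v be the components of Γ − M containing u and v. By minimality, each member of M has a neighbor in both.

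The nodes whose bags meet D_u form a subtree, and so do those whose bags meet D_v. These subtrees are disjoint, because bags are cliques. Each member of M occurs in both, and hence in every bag on the path joining them.

The first bag on that path lies within D_u ∪ M, and the second misses D_u. So their intersection is exactly M. The edge between them was therefore deleted, and u and v occur in no common piece.

(a) Contract each piece to one node, whose bag is the set of members of B occurring in the piece. This is a clique tree of Γ[B] with at most m + 2 levels.

(b) The members of Q lie in Sep(x₀), so they are born strictly above x₀. The node p_i is at or below x₀. Hence b_i ∉ Q, and so b_i ∈ B.

The nodes x_i and p_{i+1} are in one piece, so b_i and b_{i+1} are adjacent. They share a bag, which must be at or below p_{i+1}. The bags containing b_i form a subtree, and the claim follows. Q.E.D.

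**Proof of Lemma 6.** We color the nodes of the chosen tree from the top down, and give each vertex the color of the node at which it is born. For a monochromatic block B and a downward path, we use the notation of Lemma 7. By part (b) of that lemma, p₁, …, p_m all have the color of B.

(a) Following Sleator and Tarjan (1983), designate at each non-leaf node one child with the largest subtree as *heavy*. A downward path contains at most log n children that are not heavy.

For a node p with heavy child x, define two proper ancestors of p, when they exist:

- s(p) is the lowest proper ancestor of p at which a member of Sep(x) is born.
- o(p) is the highest node strictly below s(p) at which a member of Sep(p) is born. If s(p) does not exist, drop the words "strictly below s(p)".

Color p differently from s(p) and o(p), and color the leaves arbitrarily. Three colors suffice.

Suppose that x_i and x_{i+1} are both heavy, where 1 ≤ i < m. Let j be i or i + 1. A member of Sep(x_j) born at s(p_j) does not have the color of B, so it lies in Q. Conversely, all of Q lies in Sep(x_j) and is born strictly above p_j. Thus s(p_j) is the lowest node at which a member of Q is born, and it fails to exist exactly when Q is empty. In particular, it is the same for both values of j. Call it s.

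A member of Sep(p_{i+1}) born strictly above p_i lies in Sep(x_i). So it is born at or above s, and there is no such member if s does not exist. On the other hand, b_i lies in Sep(p_{i+1}) and is born at p_i. Hence o(p_{i+1}) = p_i. This is impossible, because those two nodes have the same color.

So no two consecutive nodes among x₁, …, x_m are heavy, and m ≤ 2 log n + 1. Lemma 7(a) gives the bound.

(b) Put t = ⌈√d⌉, and color the root red. The *type* of a non-root node z is a pair (γ, a). Here γ is the color of the parent of z. The entry a is the lowest node of the opposite color at which a member of Sep(z) is born, or "none" if there is no such node.

Call z *saturated* if at least t of its proper ancestors have its type. A saturated node gets the color opposite to its parent's. Every other node gets its parent's color.

Suppose that B is red; the argument for blue is the same. For i ≥ 1, the parent of x_i is red, and the blue members of Sep(x_i) are exactly the blue members of Q. So x₁, …, x_m all have one type. Consequently x_i is saturated, and blue, for every i > t.

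Let t < i < m. Since p_{i+1} is red, there is a first red node z below x_i on the path, and it is at or above p_{i+1}. Its parent is blue, so z is saturated.

By Lemma 7(b), b_i ∈ Sep(z). This vertex is born at the red node p_i, and all nodes strictly between p_i and z are blue. So z has type (blue, p_i).

Only nodes strictly below p_i can have this type, and z has t proper ancestors that do. Hence x_{i+1} is more than t levels below x_i.

Adding these gaps gives (m − t − 1)t ≤ d. By Lemma 7(a), the height of B is at most t + d/t + 3, which is at most 2√d + 4. Q.E.D.

**Proof of Theorem 3.** The upper bounds follow from Theorem 2, since h < n. In view of Theorem 1, it remains to prove that T(n, c) ≥ (1/4) log c − O(1) for 2 ≤ c ≤ n.

Suk and Tomon (2021) proved that, for some constant a > 0 and every m, there is a Hasse diagram on m vertices with chromatic number at least $am^{1/4}$. A Hasse diagram is a DAG in which each arrow is the only directed path between its ends. In particular, it has no triangle. Take m = ⌊c/2⌋, and add isolated vertices to obtain H.

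The arrows into vertices with only one parent form a forest. So the other arrows form a graph of chromatic number at least $am^{1/4}/2$.

Answer r experiments as H would. If $2^r<am^{1/4}/2$, one of those other arrows, say w → v, is uncut. List first the proper ancestors of v other than w, then w, then v, then the rest, in agreement with H.

Swapping w and v preserves all outcomes, by Lemma 1(a). It destroys an unshielded collider at v, so the new candidate is not in [H]. The added vertices remain isolated, and each hidden arrow points into v or w. There are thus at most 2m ≤ c hidden arrows, and r experiments are too few. Q.E.D.

**Proof of Theorem 4.** (a) Take a clique on ⌊n/2⌋ vertices and attach a leaf to each. Add an isolated vertex if n is odd. Fewer than log ⌊n/2⌋ fixed experiments leave two clique vertices w and v uncut. Let u be the leaf at w.

Start an ordering with u, w, v, continue with the rest of the clique, and end with the other vertices. This ordering is perfect. Swapping w and v preserves the outcomes and creates exactly one hidden arrow, u → v.

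(b) Choose r subsets of V independently and uniformly, and accept if some member of [H] matches. A faithful truth always matches.

Suppose that G ∉ [H]. As Zhang and Spirtes observed, the subgraph of G with the adjacencies of H cannot be in [H], by Minimality. So some unshielded triple of H is a collider in exactly one of G and H. If both its edges are cut, no member matches, by Lemma 1(b). Each edge stays uncut with probability $2^{-r}$.

(c) Let $U(2^{2^r})$ have N vertices, and let its equivalence class have M ≤ N! members. Take $8(2M)^r$ disjoint copies of it, and draw the truth uniformly from the resulting class. Fix the random choices of the test. There are finitely many candidates, so for almost all such choices the resulting deterministic test is correct. If it stops early, pad it with empty experiments.

An outcome is a product of one outcome for each copy, and it determines those factors. So, given the outcomes so far, the true graphs on the copies are independent, and each is uniform among the members that match on that copy.

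Call a copy *alive* if its outcomes so far are those that the adversary of Theorem 1 would announce on it. That adversary's next answer always fits some matching member. So in each of the first r rounds, the living copies survive independently, each with probability at least 1/M.

If ℓ copies are alive, Chebyshev's inequality shows that at least ℓ/(2M) survive, except with probability at most 4M/ℓ. The probability that no copy survives r rounds is therefore at most

$$\sum_{j=1}^{r}\frac{4M}{8(2M)^j}\le \frac23 ,$$

using M ≥ 2.

If a copy survives, we can replace its graph by the unfaithful candidate from Theorem 1. This gives the same outcomes and one hidden arrow, so the test cannot have stopped. Hence, for some faithful truth, the expected number of experiments is at least r/3.

The construction uses at most $8N(2\cdot N!)^r$ variables, where $N\le 2^{2^{2^{r+1}}}$. After adding isolated vertices, we may thus take r = log log log log n − O(1). Q.E.D.
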